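# Gradient-Based Online Kernel Selection Squares the Error of a Fixed Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis sketching selects a Gaussian kernel online by taking gradient steps on the kernel parameter shared by all stored basis functions. But it is not known which kernel these steps select, or whether they improve the learning rate. We answer both questions for least-squares regression on the torus, with an inactive budget and a target whose spectrum follows a power law of smoothness $\beta$. After a transient, the kernel parameter grows in proportion to the logarithm of the elapsed time, and we determine the constant. The excess risk after $T$ rounds then improves from $\Theta((\ln T)^{-\beta})$ for a fixed kernel to its square $\Theta((\ln T)^{-2\beta})$. After a short warm-up, even a polynomially larger kernel stepsize does no better. The main idea is that the kernel steps force a norm of the weights to be nearly conserved. We also prove that slowly forgetting old weights removes this barrier: the same kernel steps then find a bandwidth matched to the unknown smoothness and attain a polynomial rate.

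## 1 Introduction

The accuracy of online kernel learning [Kivinen *et al.*, 2001] depends strongly on the bandwidth, so it is attractive to learn the bandwidth in the same pass as the weights. The OKS-SIL algorithm of Zhang and Liao [2020] does this by gradient descent on the sketched instantaneous loss (SIL). Each step changes the bandwidth of every stored basis function and leaves the weights as they are. We call this *retroactive kernel updating*. Zhang and Liao credit it with the empirical advantage of their algorithm. It also creates a tension, since a narrower kernel fits finer detail but distorts what the old weights have already fitted. We ask: *which kernel does retroactive updating select, and how much does it gain over a fixed kernel?*

A fixed Gaussian kernel approximates finitely smooth targets only at a logarithmic rate [Smale and Zhou, 2003], and gradient descent with it is correspondingly slow [Ma and Belkin, 2017]. Polynomial rates are available when the bandwidth is chosen by regularized risk minimization [Ying and Zhou, 2007], validation [Eberts and Steinwart, 2011] or aggregation over a grid [Jun and Ohn, 2026]. Much less is known about gradient steps. The $O(\sqrt T)$ regret bound of Zhang and Liao [2020] assumes a well-separated buffer and hypothesis values of order $1/\sqrt T$, and does not locate the selected kernel. Chen *et al.* [2016] adapt the bandwidth of the newest basis function only. They show that its increments vanish in mean under independence assumptions, and note that this does not imply convergence. Allerbo [2023] shrinks the bandwidth by a threshold rule, also leaving earlier terms unchanged. Li and Lin [2024] train each kernel eigenvalue separately, whereas a bandwidth moves all of them together. To our knowledge, no exact learning rate is known for a gradient-trained bandwidth.

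In this paper, we give matching upper and lower bounds for the stochastic algorithm itself. Let $\eta$ and $\rho$ be the stepsizes of the weights and of the kernel parameter $\gamma=1/(2\sigma^2)$. When $\eta/\rho$ is large, we prove that

$$\gamma_t\approx\gamma_0\max\Big\{1,\frac{\ln(\eta t)}{\ln(\eta/\rho)}\Big\},\qquad \text{excess risk}\asymp\big(\gamma_t\ln(\eta t)\big)^{-\beta}.$$

The same logarithmic growth holds for larger $\rho$ after a warm-up. We first derive this law for a deterministic flow from an approximate conservation law, similar in spirit to the balancedness invariants of homogeneous networks [Du *et al.*, 2018]. Then we transfer it to the algorithm by martingale estimates. Finally, we show that the weight decay of Kivinen *et al.* [2001] turns the logarithmic rate into a polynomial one.

## 2 Notations and Background

Let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$. The instances $(x_t,y_t)$, $0\le t<T$, are i.i.d., with $x_t$ uniform on $\mathcal X$ and $|y_t|\le1$. Norms and inner products of functions are taken in $L^2$ of the uniform distribution. The target is $f^*(x)=\mathbb E[y\mid x]$, and the excess risk is $R(f)=\|f-f^*\|^2$.

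The Gaussian kernel on $\mathcal X$ is

$$\kappa_\gamma(x,x')=\sum_{j\in\mathbb Z^d}e^{-\gamma\|x-x'+2\pi j\|^2}=\sum_{\xi\in\mathbb Z^d}k_\gamma(\|\xi\|^2)\,e^{\mathrm i\xi\cdot(x-x')}.$$

With $u=1/(4\gamma)$, its eigenvalues satisfy

$$k_\gamma(\lambda)=(u/\pi)^{d/2}e^{-u\lambda},\qquad \partial_\gamma k_\gamma=\gamma^{-1}(u\lambda-d/2)\,k_\gamma .$$

The *spectral measure* $\mu=\sum_\xi|\hat f^*(\xi)|^2\delta_{\|\xi\|^2}$ has mass at most 1. We write $\bar\mu(\lambda)=\mu((\lambda,\infty))$.

**Assumption 1.** *There are $\beta,\ell,\lambda_1>0$ such that $\mu([\lambda,\lambda+\ell])\asymp\lambda^{-\beta-1}$ for all $\lambda\ge\lambda_1$.*

Thus $\bar\mu(\lambda)\asymp\lambda^{-\beta}$, and $\beta$ is the critical Sobolev exponent of $f^*$. For $d\ge5$, a positive integer $n$ has $\asymp n^{d/2-1}$ representations as a sum of $d$ squares [Grosswald, 1985]. The assumption then holds whenever $|\hat f^*(\xi)|\asymp\|\xi\|^{-\beta-d/2}$. An example is a multiple of the periodized function $e^{-\|x\|}$, with $\beta=d/2+1$.

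Assumption 1 is in force throughout. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $d$, $f^*$ and the initial parameter $\gamma_0$.

## 3 Retroactive Kernel Updating

We study the weight and kernel updates of OKS-SIL for the loss $\frac12(f(x)-y)^2$ and a budget $B\ge T$, so that every instance enters the buffer. Algorithm 1 adds two options, a warm-up and forgetting. Setting $t_0=\alpha=0$ gives the original updates. The derivative $\partial_\gamma$ is always taken with the weights held fixed.

**Algorithm 1** Retroactive kernel updating

**Require:** stepsizes $\eta$ and $\rho$, initial parameter $\gamma_0$, warm-up length $t_0$, forgetting rate $\alpha$

For $t=0,\dots,T-1$:

1. Predict with $f_t=\sum_{i<t}\omega_i\kappa_{\gamma_t}(\cdot,x_i)$, and set $e_t=y_t-f_t(x_t)$.
2. Multiply the old weights by $1-\eta\alpha$, and append $\omega_t=\eta e_t$.
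3. Set $f_t^{\rm w}=\sum_{i\le t}\omega_i\kappa_{\gamma_t}(\cdot,x_i)$ and $\rho_t=\rho\,\mathbf 1[t\ge t_0]$.
4. Update $\gamma_{t+1}=\gamma_t+\rho_t\,(y_t-f_t^{\rm w}(x_t))\,\partial_\gamma f_t^{\rm w}(x_t)$.

We fix $\epsilon\in(0,1/6]$ and assume that

$$T^{-1+\epsilon}\le\eta\le T^{-1/2-\epsilon},\qquad 0\le\rho\le T^{-1/2-\epsilon}.\tag{1}$$

## 4 Spectral Flow of Hypothesis Sketches

In this section, we analyze the noiseless dynamics for $\alpha=0$ in the time $s=\eta t$. Let $\gamma(s)$, $s\in[0,\tau]$, be a right-continuous step function with $\gamma(0)=\gamma_0$. Write $k=k_{\gamma(s)}(\lambda)$, and define $w(\lambda,s)$ by

$$\partial_sw=1-kw,\qquad w(\lambda,0)=0.$$

At frequency $\lambda$, the fitted fraction of the target is $\varphi=kw$ and the residual is $r=1-\varphi$. We define the risk, the dissipation and the kernel gradient by

$$E=\int r^2d\mu,\qquad D=\int kr^2d\mu,\qquad g=-\tfrac12\partial_\gamma E=\frac1\gamma\int\Big(u\lambda-\frac d2\Big)\varphi r\,d\mu .$$

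Between the jumps of $\gamma$ we have $\partial_sE=-2D$.

Given $S\ge e$, let $\gamma^\circ(s)=\gamma_0\max\{1,\ln s/\ln S\}$. We call the path *admissible* if the following hold for some $0\le\nu\le(\ln\max\{S,\tau\})^{-2\beta-2}$:

- **(P1)** $\gamma/\gamma^\circ\in[1/3,3]$, and every jump of $\gamma$ has size at most $\nu$.
- **(P2)** $E(s')+2\int_s^{s'}D\le E(s)+\nu$ whenever $s\le s'$.
- **(P3)** $|\gamma(s)-\gamma_0|\le4\sqrt{s/S}+\nu$ for $s\le S$.
- **(P4)** $\int_S^\tau g^2\,ds\le5S$ if $\tau>S$.

Conditions (P2)–(P4) are typical consequences of gradient descent. The band in (P1) is a bootstrap hypothesis, which we will improve.

In Lemmas 1–3 the path is admissible and $s\ge s_*$, a sufficiently large constant. We abbreviate

$$L=\ln s,\qquad Z=\ln L,\qquad u=\frac1{4\gamma(s)},\qquad\bar\lambda=\frac Lu,\qquad m=\frac{\bar\lambda^{-\beta}}L .$$

By (P1), $c/L\le u\le C$, and $u(s')\ge u/9$ for $s'\le s$. Hence $\ln k=-u\lambda+O(Z)$ and $m\ge cL^{-2\beta-1}\ge c\nu$. By (P2), $E\le2$, so $\int\varphi^2d\mu\le6$. Put $h=3\ell/\gamma_0$, so that $h/u\ge4\ell$. Assumption 1 gives $\bar\mu(\bar\lambda)\asymp Lm$ and

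$$\mu(I)\asymp u|I|\,m\quad\text{for every interval }I\subseteq[\bar\lambda/2,2\bar\lambda]\text{ with }|I|\ge h/u.\tag{2}$$

### 4.1 The Learning Frontier

Let $H(\lambda,s)=\int_0^sk_{\gamma(s')}(\lambda)\,ds'$. This function decreases to 0 in $\lambda$, and $H(0,s)\ge sL^{-C}>1$. We define the *frontier* $\Lambda(s)$ by $H(\Lambda,s)=1$. For $v>0$ we also define

$$G_v(s)=\int e^{-v\lambda}w^2d\mu .$$

Up to a factor depending on $v$, this is the squared RKHS norm that the current weights would have under the kernel parameter $1/(4v)$.

**Lemma 1** (Frontier)**.** *The following estimates hold.*

*(a) $u\Lambda=L+O(Z)$.*

*(b) $E=\bar\mu(\bar\lambda)+O(Zm)$. In particular, $E\asymp Lm\asymp(\gamma L)^{-\beta}$.*

*(c) $0\le d\ln\Lambda/d\ln s\le C/\sqrt L$ between the jumps of $\gamma$, and $\Lambda$ is continuous.*

*(d) $\ln G_v=2L-v\bar\lambda+O(Z)$ whenever $|v/u-1|\le1/2$.*

*Proof.* Solving the equation for $w$ gives $w=\int_0^se^{H(\lambda,s')-H(\lambda,s)}ds'$. Thus $0\le w\le s$ everywhere, and $w\ge s/e$ for $\lambda\ge\Lambda$.

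(a) and (b). Since $H\le Cse^{-u\lambda/9}$, we have $\lambda':=\max\{\Lambda,\lambda_1\}\le CL^2$. The interval $[\lambda',\lambda'+\ell]$ has mass at least $L^{-C}$, and $\varphi\ge c\,s\,k(\lambda')$ on it. From $\int\varphi^2d\mu\le6$ we get $s\,k(\lambda')\le L^C$, that is, $u\lambda'\ge L-CZ$. For large $s$ this forces $\lambda'=\Lambda$, which proves the lower bound in (a).

For any $\lambda_0\ge0$, the inequality $D\ge k(\lambda_0)(E-\bar\mu(\lambda_0))$ holds at all times. By (P2), $E(s')\ge E(s)-\nu$ for $s'\le s$, and $\int_0^sD\le1$. Integrating gives

$$E(s)\le\bar\mu(\lambda_0)+\nu+1/H(\lambda_0,s).$$

Take $\lambda_0=\Lambda-AZ/u$ with a large constant $A$. Then $H(\lambda_0,s)\ge e^{AZ/9}\ge1/m$. On the other hand, for $\lambda>\bar\lambda+AZ/u$ we have $\varphi\le sk\le m$, and so $r^2\ge1-2m$. Therefore

$$\bar\mu(\bar\lambda+AZ/u)-2m\le E\le\bar\mu(\Lambda-AZ/u)+Cm .$$

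By (2), these two bounds are compatible only if $\Lambda\le\bar\lambda+CZ/u$. This proves (a), and the same bounds then give (b).

(c) The interval $I=[\Lambda,\Lambda+h/u]$ has mass $\asymp m$, and $\varphi\ge c\,s\,k(\Lambda)$ on it. Since $\int_I\varphi^2d\mu\le2\mu(I)+2E\le CLm$, we obtain $s\,k(\Lambda)\le C\sqrt L$. The function $H$ is continuous and $-\partial_\lambda H\ge uH/9$. Hence $\Lambda$ is continuous and $0\le\partial_s\Lambda\le9k(\Lambda)/u$. Now apply (a).

(d) The same interval gives $G_v\ge cs^2me^{-v\Lambda}$, which is the lower bound by (a). For $\lambda\ge\bar\lambda$, the integrand is at most $s^2e^{-v\bar\lambda}$. For $\lambda<\bar\lambda$, it equals $\varphi^2e^{(2u-v)\lambda+O(Z)}\le L^C\varphi^2s^2e^{-v\bar\lambda}$. Integrating gives the upper bound. □

### 4.2 An Approximate Conservation Law

Near the frontier, a change of bandwidth multiplies all eigenvalues by almost the same factor. A small kernel gradient therefore makes the residual almost orthogonal to the hypothesis, and then the weight steps cannot change its norm. The next lemma makes this precise.

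**Lemma 2** (Conservation)**.** *If $|v/u-1|\le\delta:=4/\sqrt L$, then*

$$|\partial_s\ln G_v|\le\frac{CZ}{\sqrt L}\cdot\frac Dm+L^C\,\frac{|g|}s .$$

*Proof.* Put

$$z=u\lambda-L,\qquad\chi=e^{(1-v/u)z},\qquad\psi=1+\frac z{L-d/2},\qquad Q=\int\chi kw^2d\mu .$$

We have $e^{-v\lambda}=\theta\chi k$, where $\theta=(u/\pi)^{-d/2}e^{(u-v)\bar\lambda}$ does not depend on $\lambda$. Hence $Q=G_v/\theta=e^{L+O(Z)}$ by Lemma 1(d). Also $\int\psi\varphi r\,d\mu=\gamma g/(L-d/2)$, so

$$\partial_s\ln G_v=\frac2Q\int\chi\varphi r\,d\mu=\frac2Q\int(\chi-\psi)\varphi r\,d\mu+\frac{2\gamma g}{(L-d/2)Q}.\tag{3}$$

The last term is at most $L^C|g|/s$ in absolute value.

For the other term, note that $|\chi-\psi|\le2\delta|z|e^{\delta|z|}$. Moreover,

$$kw^2\le sL^Ce^{-|z|}(1+\varphi^2),$$

as follows from $w\le s$ when $z\ge0$ and from $kw^2=\varphi^2/k$ when $z<0$. For a large constant $A$, the region $|z|>AZ$ therefore contributes at most $\delta^2Q$ to $\int(\chi-\psi)^2kw^2d\mu$. On $|z|\le AZ$ we have $(\chi-\psi)^2\le C\delta^2Z^2\chi$. By the Cauchy–Schwarz inequality, the first term on the right of (3) is at most $C\delta Z\sqrt{D/Q}$ in absolute value.

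It remains to prove that

$$DQ\ge cm^2,\tag{4}$$

since this gives $\sqrt{D/Q}\le CD/m$. Choose $\lambda'$ with $k(\lambda')=c'm/Q$ for a small constant $c'$, and let $I=[\lambda',\lambda'+h/u]$. On $I$ we have $z=O(Z)$, so $\chi\ge1/2$ there and $\mu(I)\asymp m$. For $c'$ small enough,

$$\int_I\varphi^2d\mu\le2k(\lambda')Q=2c'm\le\mu(I)/4 .$$

Since $r^2+\varphi^2\ge1/2$, it follows that $\int_Ir^2d\mu\ge\mu(I)/4$. Thus $D\ge e^{-h}k(\lambda')\mu(I)/4\ge cm^2/Q$, which is (4). □

### 4.3 The Selected Kernel

**Lemma 3** (Local Growth)**.** *There is a constant $A_0$ with the following property. Let $s_1\ge s_*$, $L_1=\ln s_1$ and $s_1\ge SL_1^{A_0}$. Then for $s_1\le s\le\min\{\tau,s_1e^{\sqrt{L_1}}\}$,*

$$\frac{\gamma(s)}{\gamma(s_1)}=\frac L{L_1}+O\Big(\frac ZL\Big).$$

*Proof.* Fix $v=u(s_1)$, so that $v/u=\gamma(s)/\gamma(s_1)$. Let $s_2$ be the first time in the stated range at which $|v/u-1|>2/\sqrt{L_1}$, or the end of the range if there is no such time. The jumps of $\gamma$ are at most $L^{-2}$, so Lemma 2 applies on $[s_1,s_2]$.

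On this interval, $\bar\lambda$ varies by a factor $1+O(L^{-1/2})$. By (P2), Lemma 1(b) and (2), we get $\int_{s_1}^{s_2}D\le C\sqrt L\,m$. By (P4) and the Cauchy–Schwarz inequality, $\int_{s_1}^{s_2}|g|\,ds/s\le\sqrt{5S/s_1}$. For large $A_0$, Lemma 2 now yields

$$\ln G_v(s)=\ln G_v(s_1)+O(Z),\qquad s\in[s_1,s_2].$$

By Lemma 1(d), this reads $2L-(v/u)L=L_1+O(Z)$. Since $(L-L_1)^2\le L_1$,

$$\frac vu=2-\frac{L_1}L+O\Big(\frac ZL\Big)=\frac L{L_1}+O\Big(\frac ZL\Big).$$

In particular $|v/u-1|<2/\sqrt{L_1}$ at $s_2$, so $s_2$ is the end of the range. □

**Proposition 1.** *If $S$ exceeds a sufficiently large constant, every admissible path satisfies*

$$\Big|\frac{\gamma(s)}{\gamma^\circ(s)}-1\Big|\le\frac{C\ln\ln S}{\sqrt{\ln S}},\qquad s\in[0,\tau].$$

*Proof.* Let $S_-=S/\ln S$ and $S_+=S(\ln S)^{A_0+1}$. For $s\le S_-$, the claim follows from (P3).

On $[S_-,S_+]$, the quantity $L$ varies by $O(\ln\ln S)$. By Lemma 1(c), $\ln\Lambda$ varies by $O(\ln\ln S/\sqrt{\ln S})$. By Lemma 1(a), $\gamma=(1+O(Z/L))\Lambda/(4L)$, so the claim extends to this interval.

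Every $s_1\ge S_+$ satisfies the hypothesis of Lemma 3. Apply that lemma successively at the logarithmic times $L_1=\ln S_+$ and $L_{j+1}=L_j+\sqrt{L_j}$. The total change of $\ln(\gamma/L)$ is at most

$$C\sum_{j\ge1}\frac{\ln L_j}{L_j}\le C\int_{L_1}^\infty\frac{\ln x}{x^{3/2}}\,dx\le\frac{C\ln\ln S}{\sqrt{\ln S}} .\qquad\square$$

## 5 Theoretical Analysis

In this section, we determine the selected kernel and the excess risk of Algorithm 1, first without forgetting and then with it.

### 5.1 Risk Analysis without Forgetting

Define the *onset time* $S=\min\{T,\max\{\eta/\rho,\ \eta t_0\}\}$, where $\eta/0=\infty$.

**Theorem 1** (Logarithmic Law)**.** *There are constants $S_*$, $s_*$ and $C$ such that the following holds for all sufficiently large $T$. Assume (1), $\alpha=0$ and $S\ge S_*$. With probability at least $1-T^{-\epsilon/2}$, for all $t\le T$,*

$$\left|\frac{\gamma_t}{\gamma_0\max\{1,\ln(\eta t)/\ln S\}}-1\right|\le\frac{C\ln\ln S}{\sqrt{\ln S}},$$

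*and $R(f_t)\asymp(\gamma_t\ln(\eta t))^{-\beta}$ whenever $\eta t\ge s_*$.*

*Proof.* We write $P$ for bounds of the form $(\ln T)^{O(1)}$, and $\mathbb E_t$ for the expectation given the first $t$ instances. Consider the flow of Section 4 along the random path $\gamma(s)=\gamma_{\lfloor s/\eta\rfloor}$.

*Step 1: Stopping.* Let $n$ be the first round at which one of the conditions

$$\gamma_t/\gamma^\circ(\eta t)\in[1/2,2],\qquad\|f_t\|\le4,\qquad E(\eta t)\le2\tag{5}$$

fails, with $n=T$ if none does. Let $\Xi=\{\xi:\|\xi\|^2\le\ln^3T\}$, so that $|\Xi|\le P$. For $\gamma\in[\gamma_0/3,3\gamma_0\ln T]$ and $0\le j\le2$,

$$|\partial_\gamma^jk|\le Pk\ \text{ on }\Xi,\qquad\sum_{\xi\notin\Xi}|\partial_\gamma^jk|\le T^{-10}.\tag{6}$$

The Fourier coefficients of $f_t$ are $kW_t(\xi)$, where $W_t(\xi)=\sum_{i<t}\omega_ie^{-\mathrm i\xi\cdot x_i}$. Suppose that $t<n$ and that all earlier weights are at most 1 in absolute value. Then $|W_t|\le T$, and (5) and (6) give $\sup|f_t|+\sup|\partial_\gamma f_t|\le P$. Hence $|\omega_t|\le P\eta\le1$ and $|\gamma_{t+1}-\gamma_t|\le P\rho$. By induction these bounds hold for all $t<n$.

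*Step 2: The weights.* Let $N_t(\xi)=W_t(\xi)-\hat f^*(\xi)\,w(\|\xi\|^2,\eta t)$. We have $\mathbb E_t[e_te^{-\mathrm i\xi\cdot x_t}]=\hat f^*-kW_t$, and over one round $w$ increases by $(1-e^{-\eta k})r/k$. Therefore, for $t<n$,

$$N_{t+1}=(1-\eta k)N_t+\eta k\,a_t+\eta\zeta_t .$$

Here $a_t$ is determined by the past, $|a_t|\le\eta|\hat f^*r|/2\le\eta$, and $\zeta_t$ is a martingale difference bounded by $P$. Convexity gives $\mathbb E_t|N_{t+1}|^2\le(1-\eta k)|N_t|^2+P\eta^2$. Put $U_t=\sum_\Xi k|N_t|^2$. Then

$$\sum_\Xi|N_t|^2+\eta\sum_{i<t}U_i+P\eta^2(T-t),$$

stopped at $n$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-PT^{-\epsilon}$,

$$\sum_\Xi|N_t|^2+\eta\sum_{i<t}U_i\le\eta^2T^{1+\epsilon}\le T^{-\epsilon}\qquad\text{for all }t\le n.\tag{7}$$

Let $\bar f_t$ have the Fourier coefficients $\hat f^*\varphi$ at time $\eta t$. Then $R(\bar f_t)=E(\eta t)$ and $g_t:=g(\eta t)=\langle f^*-\bar f_t,\partial_\gamma\bar f_t\rangle$. By (6) and (7),

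$$\|f_t-\bar f_t\|+\|\partial_\gamma f_t-\partial_\gamma\bar f_t\|\le P\sqrt{U_t}+T^{-8}\le PT^{-\epsilon/2}.\tag{8}$$

*Step 3: The kernel parameter.* Replacing $f_t^{\rm w}$ by $f_t$ changes the stochastic gradient by at most $P\eta$. Also $\mathbb E_t[e_t\partial_\gamma f_t(x_t)]=\langle f^*-f_t,\partial_\gamma f_t\rangle$. Hence, for $t<n$,

$$\gamma_{t+1}-\gamma_t=\rho_t(g_t+b_t+M_t),\qquad b_t^2\le P(U_t+\eta^2),\tag{9}$$

where $M_t$ is a martingale difference and $|M_t|,|g_t|\le P$. By (7) and (1),

$$\rho\sum_{t<n}b_t^2\le P\rho\eta T^{1+\epsilon}\le PT^{-\epsilon}.$$

By the Azuma–Hoeffding inequality, with probability at least $1-1/T$, all partial sums of $\rho_tM_t$ and of $\rho_tg_tM_t$ up to $n$ are at most $P\rho\sqrt T\le PT^{-\epsilon}$ in absolute value. We work on this event and on (7).

By (5) and (6), $|\partial_sg|\le P$ within a round, and $|\partial_\gamma^2E|\le P$ along a kernel step. By Taylor's formula, the jump of $E$ at time $\eta(t+1)$ is at most

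$$-2\rho_tg_t(g_t+b_t+M_t)+P\rho(\rho+\eta)\le-\rho_tg_t^2+\rho b_t^2-2\rho_tg_tM_t+P\rho(\rho+\eta).$$

Put $\nu=T^{-\epsilon/2}$. Summing the jumps and using $\partial_sE=-2D$ between them gives, for $s\le s'\le\eta n$,

$$E(s')+2\int_s^{s'}D+\sum_{t:\ s<\eta(t+1)\le s'}\rho_tg_t^2\le E(s)+\nu.\tag{10}$$

*Step 4: Admissibility on $[0,\eta n]$.* Step 1 gives (P1). Inequality (10) gives (P2), and also $\sum_{t<n}\rho_tg_t^2\le2$.

If $\eta t\le S$, the definition of $S$ implies $\sum_{i<t}\rho_i\le\eta t/S$. Summing (9) and applying the Cauchy–Schwarz inequality gives (P3).

If $S<\eta n$, then $S\ge\eta t_0$ and $S\ge\eta/\rho$. So

$$\int_S^{\eta n}g^2ds\le\eta\sum_{t_0\le t<n}(2g_t^2+P\eta^2)\le\frac{4\eta}\rho+1\le5S,$$

which is (P4).

*Step 5: Closing the bootstrap.* For $S_*$ large, Proposition 1 shows that the first condition in (5) holds at round $n$. The other two hold there by (8) and (10). Hence $n=T$. Proposition 1 gives the claim about $\gamma_t$. Lemma 1(b) and (8) give the claim about $R(f_t)$, because $E(\eta t)\ge c(\ln T)^{-2\beta}$ dominates $PT^{-\epsilon}$. □

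**Corollary 1** (Squaring)**.** *In Theorem 1, the following hold with constants that may also depend on $\epsilon$.*

*(a) If $\rho=0$, then $R(f_T)\asymp(\ln T)^{-\beta}$.*

*(b) If $\rho=\eta/S_*$ and $t_0=0$, then $\gamma_T\asymp\ln T$ and $R(f_T)\asymp(\ln T)^{-2\beta}$. The same holds for every larger $\rho$ allowed by (1), with $t_0=\lceil S_*/\eta\rceil=o(T)$.*

*(c) In all cases, $\sum_{t<T}R(f_t)\ge cT(\ln T)^{-2\beta}$.*

*Proof.* By (1), $\ln(\eta T)\asymp\ln T$. In (a) we have $S=T$, and in (b) we have $S\in[S_*,S_*+1]$. For (c), use $\gamma_t\le2\gamma_0\ln T$ at the rounds $t\ge T/2$. □

**Remark 1.** *Retroactive updating thus improves on every kernel fixed independently of $T$, but its cumulative excess risk is not $O(T^{1-c})$ for any $c>0$. This does not contradict the regret bound of Zhang and Liao [2020], whose loss and assumptions differ. The stepsizes enter only through their logarithms. For example, if $t_0=0$, $\eta=T^{-0.6}$ and $\rho=T^{-0.7}$, then $\gamma_T/\gamma_0\to4$ in probability for every target satisfying Assumption 1.*

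### 5.2 Risk Analysis with Forgetting

The proof above shows that the bandwidth is held back by the large weights accumulated at frequencies not yet learned. We now show that letting these weights decay releases it.

**Theorem 2** (Polynomial Rate)**.** *Assume (1), $t_0=0$ and $T^{-1+\epsilon}\le\rho\le\eta T^{-\epsilon}$. There is $a_0=a_0(\epsilon,d,\beta)>0$ with the following property. Fix $a\in(0,a_0]$, and let $\alpha=T^{-a}$ and $\Gamma=\alpha^{-2/(2\beta+d)}$. For all sufficiently large $T$, with probability at least $1-1/T$,*

$$\frac\Gamma{\ln^2T}\le\gamma_T\le2\Gamma\ln^2T,\qquad R(f_T)\le C\,\alpha^{2\beta/(2\beta+d)}(\ln T)^{2\beta}.$$

*Proof.* In this proof, constants may depend on $a$, and $P$ denotes bounds $\alpha^{-O(1)}$ whose exponents depend only on $d$ and $\beta$. We choose $a_0$ so that each of the finitely many such bounds below is at most $T^{\epsilon/4}$. Put $\Gamma_\pm=\Gamma(\ln T)^{\pm2}\le P$.

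*Step 1: The equilibrium gradient.* For fixed $\gamma$, the mean weight update has the fixed point $V_\gamma=\hat f^*/(k+\alpha)$. The mean kernel gradient at this point is

$$\bar g(\gamma)=\frac1\gamma\int\Big(u\lambda-\frac d2\Big)\frac{\alpha k}{(k+\alpha)^2}\,d\mu=\frac{I_+-I_-}\gamma ,$$

where $I_+$ and $I_-$ integrate the positive and negative parts of the integrand.

Let $\gamma\in[\gamma_0/2,2\Gamma_+]$. Then $k(0)/\alpha$ lies between two positive powers of $T$, so the solution $\lambda_\alpha$ of $k=\alpha$ satisfies $u\lambda_\alpha\asymp\ln T$. The interval $[\lambda_\alpha,\lambda_\alpha+h/u]$ gives $I_+\ge c(\gamma\ln T)^{-\beta}$. The positive part is supported on $\lambda>2d\gamma$ and is at most $u\lambda\min\{1,k/\alpha\}\le C\ln T$. Hence $I_+\le C\gamma^{-\beta}\ln T$.

On $\lambda\le2d\gamma$ we have $k\asymp\gamma^{-d/2}$ and $k\ge\alpha$, so $I_-\le C\alpha\gamma^{d/2}$. If $\gamma\ge\Gamma_+$, the interval $[0,d\gamma]$ also gives $I_-\ge c\alpha\gamma^{d/2}$. Since $\alpha\Gamma_\pm^{\beta+d/2}=(\ln T)^{\pm(2\beta+d)}$, we conclude that

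$$\bar g\ge1/P\ \text{ on }[\gamma_0/2,2\Gamma_-],\qquad\bar g\le-1/P\ \text{ on }[\Gamma_+,2\Gamma_+].\tag{11}$$

*Step 2: Tracking.* Take $\Xi=\{\xi:\|\xi\|^2\le\Gamma_+\ln^2T\}$, so that $|\Xi|\le P$ and (6) holds for $\gamma\in[\gamma_0/3,3\Gamma_+]$. Define $W_t$ as before, using the current weights. Stop at the first round $n$ at which $\gamma_n\notin[\gamma_0/2,2\Gamma_+]$ or $\max_\Xi|W_n|>3/\alpha$, with $n=T$ if there is none.

As in Theorem 1, $f_t$ and $\partial_\gamma f_t$ are bounded by $P$ for $t<n$, and $|\gamma_{t+1}-\gamma_t|\le P\rho$. On $\Xi$, the difference $N_t=W_t-V_{\gamma_t}$ satisfies $|N_0|\le1/\alpha$ and

$$N_{t+1}=(1-\eta(k+\alpha))N_t+\eta\zeta_t+O(P\rho).$$

With probability at least $1-1/T$, all partial sums up to $n$ of $\eta\zeta_t(\xi)$, $\xi\in\Xi$, and of the kernel noise $\rho M_t$ are at most $PT^{-\epsilon}$ in absolute value.

When the recursion is unrolled, the coefficients of the noise terms form a monotone sequence in $[0,1]$. Summation by parts and $\rho/\eta\le T^{-\epsilon}$ give

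$$|N_t|\le\alpha^{-1}e^{-\alpha\eta t}+PT^{-\epsilon},\qquad t\le n.\tag{12}$$

In particular $\max_\Xi|W_n|\le3/\alpha$. Summing the kernel steps and using (12), we obtain for $t<t'\le n$

$$\gamma_{t'}-\gamma_t=\rho\sum_{t\le i<t'}\big(\bar g(\gamma_i)+O(PT^{-\epsilon})\big)+O(PT^{-\epsilon}).\tag{13}$$

*Step 3: The kernel and the risk.* By (11) and (13), $\gamma_t$ can decrease by only $o(1)$ during a stay in $[\gamma_0/2,2\Gamma_-]$. It can increase by only $o(1)$ during a stay in $[\Gamma_+,2\Gamma_+]$. Single steps are also $o(1)$, so $n=T$.

If $\gamma_t$ never exceeded $2\Gamma_-$, its total drift would be at least $\rho T/(2P)\ge T^{3\epsilon/4}/2$, which is impossible. Once it has exceeded $2\Gamma_-$, it cannot fall below $\Gamma_-$. Thus $\gamma_T\in[\Gamma_-,2\Gamma_+]$.

Finally, $\alpha\eta T\ge T^\epsilon$, so by (12) the function $f_T$ is within $PT^{-\epsilon}\le\sqrt\alpha$ of the equilibrium hypothesis at $\gamma_T$. Splitting the integral at $\lambda=\gamma_T$, the risk of that hypothesis is

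$$\int\frac{\alpha^2}{(k+\alpha)^2}\,d\mu\le C\alpha^2\gamma_T^d+C\gamma_T^{-\beta}\le C\,\alpha^{2\beta/(2\beta+d)}(\ln T)^{2\beta}.\qquad\square$$

**Remark 2.** *The function $\bar g$ is minus the derivative of $\min_f\{R(f)+\alpha\|f\|_{\mathcal H_\gamma}^2\}$, where $\mathcal H_\gamma$ is the RKHS of $\kappa_\gamma$. With forgetting, the SIL steps therefore descend the population form of the criterion of Ying and Zhou [2007], and they reach the scale $\Gamma$ without being given $\beta$. The exponent $a_0$ is small, so Theorem 2 does not give the minimax rate.*

Table 1 collects the results. Its second and fourth rows use the same stepsizes and differ only in forgetting.

| Kernel updating | Selected $\gamma_T$ | Excess risk |
|---|---|---|
| None | $\gamma_0$ | $\Theta((\ln T)^{-\beta})$ |
| Retroactive, $\rho/\eta$ polynomially small | $\Theta(1)$ | $\Theta((\ln T)^{-\beta})$ |
| Retroactive, constant onset time $S\ge S_*$ | $\Theta(\ln T)$ | $\Theta((\ln T)^{-2\beta})$ |
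| Retroactive, forgetting rate $T^{-a}$ | $\tilde\Theta(T^{2a/(2\beta+d)})$ | $\tilde O(T^{-2a\beta/(2\beta+d)})$ |

Table 1: The selected kernel parameter and the excess risk after $T$ rounds. Tildes hide powers of $\ln T$.

## 6 Conclusion

We have determined the kernel selected by gradient descent on the sketched instantaneous loss. An approximate conservation law ties the kernel parameter to the logarithm of time, so the error of a fixed kernel is squared but remains logarithmic. Forgetting old weights yields a polynomial rate.

The analysis uses the squared loss, uniform inputs on a torus and an inactive budget. Assumption 1 excludes $d\le2$, where the spectrum has unbounded gaps. Theorem 1 also leaves open kernel stepsizes $\rho>\eta/S_*$ used without a warm-up. Whether budget maintenance can itself act as forgetting is a natural next question.
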